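# A Short Proof of a Corrected Existence Theorem for Simultaneous Input and State Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajenejad and Yong (arXiv:2004.01861) state that their observer for nonlinear systems with bounded noise and arbitrary unknown inputs returns finite and correct intervals exactly when two rank conditions hold. As printed, this theorem is false: we give a two-state system that meets the conditions and on which the observer returns an empty interval. We prove the same equivalence, for the same class of systems, after changing one matrix, the left inverse from which the gains are computed. The proof rests on one kernel vector and the triangle inequality. It also shows that the rank conditions force the feedthrough matrix to have full column rank. For the original gains, the rank conditions characterize only finiteness. A spectral radius condition is sufficient for those gains to give finite and correct intervals, and it is necessary when every process noise interval has positive width. Under this spectral condition and a Lipschitz-type bound on the function enclosures, the original norm test for stability, taken with strict inequality, is valid for the modified gains.

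## I. Introduction

*Motivation.* An interval observer is useful in attack and fault detection because its intervals are guaranteed to contain the true signals. The main theorem of Khajenejad and Yong [1, Theorem 1] offers a rank test for this guarantee when an arbitrary unknown input enters both the dynamics and the measurements. Our aim is a proof of such a test that can be checked in a few lines.

*Literature review.* The observer in [1] solves a coupled linear system for the upper and lower state bounds. The proof given there describes the solution set by generalized inverses [4] and decides its boundedness by a result on block matrix inversion [5]. However, it derives the state bounds from the input bounds and the input bounds from the same state bounds. It therefore does not show that the solution encloses the true state. We know of no other proof of the theorem and of no earlier correction.

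The closest related design is the earlier observer [2], which assumes full column rank feedthrough and has no such circularity. The later design [3] treats rank-deficient feedthrough by using the current measurement, under further assumptions.

The tools we use are classical. Writing an interval equation as a real system of twice the dimension, whose solution may have reversed endpoints, is standard for interval and fuzzy linear systems [6], [7]. So is the sum-and-difference test for its nonsingularity [7]. Our spectral condition is the analogue of O. Mayer's criterion for interval fixed-point iterations (see [8]). Our left inverse comes from constrained least squares [9].

*Contributions.* The printed theorem cannot be proved, since Example 1 refutes it. We prove the following in its place, without using any lemma of [1].

1. After one change of left inverse, the equivalence asserted in [1, Theorem 1] holds with no added assumption on the system (Theorem 1). The simplifying observation is that the rank conditions force full column rank feedthrough (Lemma 1), so no coupled system needs to be solved. The observer that remains is essentially that of [2].
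2. With the original gains, the rank conditions are equivalent to finiteness. A spectral condition gives finiteness and correctness, and it is necessary if all process noise intervals have positive width (Theorem 2).
3. Under the spectral condition and a Lipschitz-type bound on the enclosures, the strict form of the norm test in [1, Theorem 2] gives stability for the modified gains (Theorem 3). Examples 2 and 3 show that the change of gains, the strictness and the spectral condition cannot be omitted.

## II. Preliminaries

*Notation.* Inequalities and absolute values are element-wise, $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf 1$ is a vector of ones. We write $M^\dagger$, $\operatorname{rk}(M)$ and $\rho(M)$ for the Moore–Penrose inverse, rank and spectral radius of $M$. We set $M^+\triangleq\max(M,0)$ and $M^-\triangleq M^+-M$.

**Definition 1** (Center, Radius and Width). For vectors $\underline s,\overline s$, not necessarily ordered, let
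$$s^c\triangleq\tfrac12(\overline s+\underline s),\qquad s^r\triangleq\tfrac12(\overline s-\underline s),\qquad \Delta s\triangleq 2s^r .$$
Thus $s\in[\underline s,\overline s]$ if and only if $|s-s^c|\le s^r$.

The following standard facts are needed only for Theorems 2 and 3.

**Proposition 1** (Non-Negative Matrices). *Let $N\ge0$ be square.*

(i) *If $\rho(N)<1$, then $(I-N)^{-1}\ge0$. Hence $z\le Nz+c$ implies $z\le(I-N)^{-1}c$.*

(ii) *If $z\ge0$ and $Nz<z$, then $\rho(N)<1$.*

*Proof.* In (i), $(I-N)^{-1}=\sum_{j\ge0}N^j$. In (ii), $z>0$, and with $Z=\operatorname{diag}(z)$ every row sum of the non-negative matrix $Z^{-1}NZ$ is less than one. ∎

## III. Problem Formulation

***System Assumptions.*** As in [1], the plant is
$$x_{k+1}=f(x_k)+Bu_k+Gd_k+w_k,\qquad y_k=g(x_k)+Du_k+Hd_k+v_k. \tag{1}$$
It has state $x_k\in\mathbb R^n$, known input $u_k\in\mathbb R^m$, unknown input $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$. We are given the maps, the matrices, and finite bounds
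$$w_k\in[\underline w,\overline w],\qquad v_k\in[\underline v,\overline v],\qquad x_0\in[\underline x_0,\overline x_0].$$
Also as in [1], the stacked matrix $[G^\top\ H^\top]^\top$ has rank $p$.

**Assumption 1.** For $q\in\{f,g\}$ and every non-empty interval $[\underline x,\overline x]$, finite vectors $\underline q,\overline q$ are available such that $\underline q\le q(x)\le\overline q$ on that interval.

This covers the mixed-monotone maps of [1]. A decomposition function $q_d$ supplies $\underline q=q_d(\underline x,\overline x)$ and $\overline q=q_d(\overline x,\underline x)$ [10], and any valid refinement of these bounds is also allowed.

***Unknown Input Signal Assumptions.*** Every sequence $\{d_k\}$ in $\mathbb R^p$ is admissible.

**Problem 1.** Determine when an observer with the structure used in [1] encloses $x_k$ and $d_{k-1}$ in finite intervals, and give conditions under which their widths stay bounded.

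## IV. General Simultaneous Input and State Interval Observers (GSISIO)

### A. Interval Observer Structure

For $k\ge1$, put
$$a_k\triangleq f(x_{k-1})+Bu_{k-1}+w_{k-1},\qquad b_k\triangleq y_{k-1}-g(x_{k-1})-Du_{k-1}-v_{k-1}.$$
Then (1) reads
$$x_k=a_k+Gd_{k-1},\qquad b_k=Hd_{k-1}. \tag{2}$$
Let $\underline q_k,\overline q_k$ be the bounds of Assumption 1 on $[\underline x_{k-1},\overline x_{k-1}]$. If this interval contains $x_{k-1}$, then $a_k\in[\underline a_k,\overline a_k]$ and $b_k\in[\underline b_k,\overline b_k]$, where
$$
\begin{aligned}
\overline a_k&\triangleq\overline f_k+Bu_{k-1}+\overline w, & \overline b_k&\triangleq y_{k-1}-\underline g_k-Du_{k-1}-\underline v,\\
\underline a_k&\triangleq\underline f_k+Bu_{k-1}+\underline w, & \underline b_k&\triangleq y_{k-1}-\overline g_k-Du_{k-1}-\overline v.
\end{aligned}
$$

All gains are computed from a *left inverse* $J=[J_1\ J_2]$, that is, a matrix satisfying
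$$J_1G+J_2H=I. \tag{3}$$
For $i=1,2$, let $K_i\triangleq G^+J_i^++G^-J_i^-$ and $L_i\triangleq G^+J_i^-+G^-J_i^+$. Then
$$K_i-L_i=GJ_i,\qquad N_i\triangleq K_i+L_i=|G||J_i|.$$
The GSISIO consists of two steps.

***State Propagation:***
$$\begin{bmatrix}\overline x_k\\ \underline x_k\end{bmatrix}=A_x^\dagger\eta_k, \tag{4}$$
where
$$A_x\triangleq\begin{bmatrix}I-K_1&L_1\\L_1&I-K_1\end{bmatrix},\qquad
\eta_k\triangleq\begin{bmatrix}(I+L_1)\overline a_k-K_1\underline a_k+K_2\overline b_k-L_2\underline b_k\\ (I+L_1)\underline a_k-K_1\overline a_k+K_2\underline b_k-L_2\overline b_k\end{bmatrix}.$$

***Unknown Input Estimation:***
$$\overline d_{k-1}=J^+\overline h_k-J^-\underline h_k,\qquad \underline d_{k-1}=J^+\underline h_k-J^-\overline h_k, \tag{5}$$
where
$$\overline h_k\triangleq\begin{bmatrix}\overline x_k-\underline a_k\\ \overline b_k\end{bmatrix},\qquad \underline h_k\triangleq\begin{bmatrix}\underline x_k-\overline a_k\\ \underline b_k\end{bmatrix}.$$

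Expanding $\eta_k$ gives the gains of [1, Theorem 1] when $J$ equals
$$J^\star\triangleq\begin{bmatrix}G\\H\end{bmatrix}^\dagger=(G^\top G+H^\top H)^{-1}[G^\top\ H^\top].$$
The coefficient of $y_{k-1}$ is left undefined in [1]. The derivation there gives $K_2-L_2$ in both block rows, as above.

**Definition 2** (Finiteness and Correctness). The GSISIO is *finite* if $A_x$ is nonsingular. It is *correct*, and its bounds are called *framers*, if $x_k\in[\underline x_k,\overline x_k]$ and $d_{k-1}\in[\underline d_{k-1},\overline d_{k-1}]$ for all $k\ge1$ along every admissible trajectory.

The first term follows [1, (10)], where components left undetermined by a singular $A_x$ are widened to $\pm\infty$. Theorem 1 and the examples also hold if (4) is used without this widening and every real output counts as finite.

The claim of [1, Theorem 1] is that, for $J=J^\star$, the GSISIO is finite and correct if and only if
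$$\operatorname{rk}(I-K_1-L_1)=\operatorname{rk}(I-K_1+L_1)=n. \tag{6}$$
The second matrix is printed there as $I-K_2+L_2$. This is a misprint, since $K_2$ is $n\times l$ and the example in [1] uses (6). Our counterexample satisfies both versions.

Half the sum and half the difference of the block rows turn the equation $A_x[\overline x_k^\top\ \underline x_k^\top]^\top=\eta_k$ into
$$(I-GJ_1)(x_k^c-a_k^c)=GJ_2b_k^c,\qquad (I-N_1)x_k^r=(I+N_1)a_k^r+N_2b_k^r. \tag{7}$$
In the same way, (5) becomes
$$d_{k-1}^c=J_1(x_k^c-a_k^c)+J_2b_k^c,\qquad d_{k-1}^r=|J_1|(x_k^r+a_k^r)+|J_2|b_k^r. \tag{8}$$

### B. Observer Design

We first settle the rank-deficient case. Part (ii) below is the usual indistinguishability argument of unknown input estimation.

**Lemma 1** (Rank-Deficient Feedthrough). *Suppose $\operatorname{rk}(H)<p$.*

(i) *The matrix $I-K_1+L_1$ is singular for every left inverse $J$.*

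(ii) *For any $k\ge1$, no bounded set computed from $y_0,\dots,y_{k-1}$ and the known inputs can be guaranteed to contain $x_k$.*

*Proof.* Take $\xi\ne0$ with $H\xi=0$. By (3), $J_1G\xi=\xi$. Hence $G\xi\neq0$ and $(I-GJ_1)G\xi=0$, which proves (i). Replacing $d_{k-1}$ by $d_{k-1}+t\xi$ leaves $y_0,\dots,y_{k-1}$ unchanged and moves $x_k$ by $tG\xi$. Since $t$ is arbitrary, (ii) follows. ∎

Only the case $\operatorname{rk}(H)=p$ can succeed, so we choose a left inverse that reduces to $[0\ H^\dagger]$ in that case. Let $\Pi\triangleq I-H^\dagger H$ be the orthogonal projector onto $\ker H$, and define $J^\circ$ by
$$J_1^\circ\triangleq(G\Pi)^\dagger,\qquad J_2^\circ\triangleq(I-J_1^\circ G)H^\dagger.$$
Since $G$ is injective on $\ker H$, we have $\ker(G\Pi)=\ker\Pi$, and so $J_1^\circ G\Pi=\Pi$. Therefore $J_1^\circ G+J_2^\circ H=I-\Pi+J_1^\circ G\Pi=I$, whatever the rank of $H$.

**Theorem 1** (Existence of Correct Framers). *Consider the system (1) under Assumption 1, and the GSISIO (4)–(5) with $J=J^\circ$. The following are equivalent:*

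(a) *the GSISIO is finite and correct;*

(b) *the rank conditions (6) hold;*

(c) $\operatorname{rk}(H)=p$.

*Moreover, all three hold whenever (6) holds for some left inverse, in particular for $J^\star$.*

*Proof.* By Lemma 1, (c) follows from (a), and also from (6) for any left inverse.

Assume (c). Then $J^\circ=[0\ H^\dagger]$, so $K_1=L_1=0$ and $A_x=I$. This gives (b) and finiteness, and (7)–(8) become
$$
\begin{aligned}
x_k^c&=a_k^c+GH^\dagger b_k^c, & x_k^r&=a_k^r+|G||H^\dagger|b_k^r,\\
d_{k-1}^c&=H^\dagger b_k^c, & d_{k-1}^r&=|H^\dagger|b_k^r.
\end{aligned}\tag{9}
$$
By (2), the true values are $d_{k-1}=H^\dagger b_k$ and $x_k=a_k+GH^\dagger b_k$. If $x_{k-1}$ lies in its interval, then $|a_k-a_k^c|\le a_k^r$ and $|b_k-b_k^c|\le b_k^r$. The triangle inequality now gives $|x_k-x_k^c|\le x_k^r$ and $|d_{k-1}-d_{k-1}^c|\le d_{k-1}^r$. Induction on $k$ proves (a). ∎

**Remark 1.** The recursion (9) is the observer of [2] without its linear programming refinement, and the induction above is the argument used there. Lemma 1(ii) does not conflict with [3], whose estimate of $x_k$ also uses $y_k$.

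Next, we determine what is true for the original gains.

**Theorem 2** (Framers with the Original Gains). *Consider the system (1) under Assumption 1, and the GSISIO with $J=J^\star$.*

(i) *It is finite if and only if (6) holds.*

(ii) *If $\rho(K_1+L_1)<1$, it is finite and correct. In this case, starting from the same non-empty interval at time $k-1$, its intervals for $x_k$ and $d_{k-1}$ contain those obtained with $J^\circ$.*

(iii) *Conversely, if it is finite and correct and $\underline w<\overline w$, then $\rho(K_1+L_1)<1$.*

*Proof.* (i) The change of variables leading to (7) shows that $A_x$ is similar to $\operatorname{diag}(I-GJ_1,\,I-N_1)$.

(ii) The matrix $I-N_1$ is nonsingular. So is $I-GJ_1$, because $z=GJ_1z$ implies $|z|\le N_1|z|$, and hence $z=0$ by Proposition 1(i). Thus (6) holds, and $\operatorname{rk}(H)=p$ by Lemma 1.

The formula for $J^\star$ gives $J_2HH^\dagger=J_2$. Multiplying (3) on the right by $H^\dagger$ therefore yields
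$$H^\dagger=J_1GH^\dagger+J_2. \tag{10}$$
By (10), the centers in (9) solve the center equations in (7)–(8). The solution is unique, so the two observers have the same centers.

For the radii, let $W\triangleq|G||H^\dagger|$. By (10), $|H^\dagger|\le|J_1|W+|J_2|$, and so $W\le N_1W+N_2$. Proposition 1(i), applied to each column, gives
$$W\le(I-N_1)^{-1}N_2. \tag{11}$$
Also, $(I-N_1)^{-1}(I+N_1)=I+2(I-N_1)^{-1}N_1\ge I$. Since $a_k^r,b_k^r\ge0$, (7)–(8) now give
$$x_k^r\ge a_k^r+Wb_k^r,\qquad d_{k-1}^r\ge(|J_1|W+|J_2|)b_k^r\ge|H^\dagger|b_k^r.$$
Hence these intervals contain those of (9), and correctness follows by the induction in Theorem 1.

(iii) Correctness gives $x_1^r\ge0$, and (7) gives $(I-N_1)x_1^r\ge a_1^r\ge w^r>0$. Apply Proposition 1(ii). ∎

### C. Uniform Boundedness of Estimates (Observer Stability)

We call the observer *stable* if its state and input widths are bounded uniformly in $k$. For a correct observer, the widths also bound the distance from the true values to either framer. Suppose that the enclosures of Assumption 1 satisfy, on every non-empty interval,
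$$\|\overline q-\underline q\|\le L_{q_d}\|\overline x-\underline x\|,\qquad q\in\{f,g\}. \tag{12}$$
With $K_i,L_i,N_i$ computed from $J^\star$, the quantities used in [1, Theorem 2] are
$$T_f\triangleq(I-N_1)^{-1}(I-K_1+L_1),\qquad T_g\triangleq(I-N_1)^{-1}N_2,$$
$$\mathcal L\triangleq L_{f_d}\|T_f\|+L_{g_d}\|T_g\|,\qquad \Delta z\triangleq T_f\Delta w+T_g\Delta v.$$

**Theorem 3** (Observer Stability). *Suppose that Assumption 1 and (12) hold, and that $\rho(N_1)<1$ for $J^\star$. If $\mathcal L<1$, then the GSISIO with $J=J^\circ$ is finite, correct and stable, and*
$$\|\Delta x_k\|\le\mathcal L^k\|\Delta x_0\|+\frac{1-\mathcal L^k}{1-\mathcal L}\,\|\Delta z\|.$$
*The same statement holds for the GSISIO with $J=J^\star$ if $T_f$ is replaced by $\hat T_f\triangleq(I-N_1)^{-1}(I+N_1)$ in both $\mathcal L$ and $\Delta z$.*

*Proof.* Both observers are finite and correct by Theorems 1 and 2. We have $T_f=I+2(I-N_1)^{-1}L_1\ge I$, and $T_g\ge W$ by (11). For $J^\circ$, (9) therefore gives
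$$0\le\Delta x_k\le T_f\Delta f_k+T_g\Delta g_k+\Delta z.$$
For $J^\star$, (7) gives the same bound with $\hat T_f$ in place of $T_f$. Taking norms and using (12), we obtain $\|\Delta x_k\|\le\mathcal L\|\Delta x_{k-1}\|+\|\Delta z\|$. Iteration gives the stated bound. The input widths are then bounded by (8) and (12). ∎

**Remark 2.** The two matrix inequality tests in [1, Theorem 2] need no separate proof, because under (6) neither can hold. Each requires a matrix with a positive definite diagonal block to be negative semidefinite. The block is $T_f^\top T_f$ in test (ii) and $P$ in test (iii).

**Remark 3.** Any $L_q$-Lipschitz map with $\nu$ components satisfies (12) with $L_{q_d}=\sqrt\nu L_q$ if the bounds $q(x^c)\pm L_q\|x^r\|\mathbf 1$ are used. We state (12) as a hypothesis because the constant in [1, Lemma 2] can be too small. For $q(x)=(x_1+x_2,\ x_1-x_2)$, whose partial derivatives have constant signs, that constant is $\sqrt2$. The interval $[-1,1]^2$ forces $L_{q_d}\ge2$.

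## V. Illustrative Examples

In Examples 1–3, we take $B=D=0$, $\overline w=-\underline w=\mathbf 1$ and $\overline v=\underline v=0$, and we use exact enclosures of $f$ and $g$.

**Example 1** (Counterexample to [1, Theorem 1]). Let $n=l=p=2$, $f=g=0$, and
$$G=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H=I.$$
Up to a sign change of one row, $G$ is a familiar example in interval arithmetic [6]. Here $J^\star=\frac13[G\ I]$, so
$$K_1=\tfrac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad L_1=\tfrac13\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad K_2-L_2=\tfrac13G.$$
The determinants of $I-K_1-L_1$, $I-K_1+L_1$ and $I-K_2+L_2$ are $-\frac13$, $\frac19$ and $\frac79$. Both versions of the rank conditions therefore hold.

Take $d_0=0$, so that $y_0=0$. Since $N_1\mathbf 1=\frac43\mathbf 1$, (7) gives $x_1^c=0$ and $x_1^r=-7\cdot\mathbf 1$. The original observer thus returns
$$\underline x_1=[7\ \ 7]^\top,\qquad\overline x_1=[-7\ \ {-7}]^\top,$$
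which is an empty interval. With $J^\circ$, (9) returns $[-\mathbf 1,\mathbf 1]$, the exact set of compatible states.

**Example 2** (The Gains and Strictness in Theorem 3). Let $n=l=p=1$, $G=H=1$, $f(x)=\alpha x$ and $g(x)=-\alpha x$, with $\alpha>0$. For $J^\star$ we have $N_1=\frac12$, $T_f=T_g=1$ and $\mathcal L=2\alpha$, while (7) gives
$$\Delta x_k=4\alpha\,\Delta x_{k-1}+6.$$
At $\alpha=\frac13$, the original observer is unstable although $\mathcal L=\frac23$. This contradicts [1, Theorem 2(i)].

At $\alpha=\frac12$ we have $\mathcal L=1$, a value that [1] allows. The input $d_k=x_k/2$ then gives $y_k=0$ and $x_{k+1}=x_k+w_k$ for every noise sequence. Any correct interval for $x_k$ has width at least $2k$, so no correct observer is stable.

**Example 3** (The Spectral Condition in Theorem 3). Take $G$ from Example 1, with $H=\frac12I$, $f(x)=2x$ and $g=0$. For $J^\star$ we have $I-GJ_1=\frac19I$, and the symmetric matrix $N_1$ has eigenvalues $0$ and $\frac{16}9$. Thus (6) holds, $\|T_f\|=\frac17$ and $\mathcal L=\frac27$. However, $d_k=0$ gives $y_k=0$ and $x_{k+1}=2x_k+w_k$ for every noise sequence. Again, no correct observer is stable.

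Finally, the feedthrough matrix in the example of [1, Section V] annihilates $[3\ \ 1]^\top$. By Lemma 1, (6) fails for that system, so the matrices $K$ and $L$ reported there cannot correspond to the printed $G$ and $H$.

## VI. Conclusion

The existence theorem of [1] is false for its original gains. It becomes true for the whole class of systems, with a short proof, once $J^\star$ is replaced by $J^\circ$. Its rank conditions are then equivalent to full column rank of the feedthrough matrix, and no estimator using the same data can relax this requirement. When all process noise intervals have positive width, the original gains give finite and correct framers exactly when $\rho(K_1+L_1)<1$. We have not addressed the separate tightness claim of [1, Lemma 3].

## References

[1] M. Khajenejad and S. Z. Yong. Simultaneous input and state interval observers for nonlinear systems with rank-deficient direct feedthrough. arXiv:2004.01861, 2020.

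[2] M. Khajenejad and S. Z. Yong. Simultaneous input and state interval observers for nonlinear systems with full-rank direct feedthrough. arXiv:2002.04761, 2020.

[3] M. Khajenejad, Z. Jin, T. N. Dinh, and S. Z. Yong. Resilient state estimation for nonlinear discrete-time systems via input and state interval observer synthesis. arXiv:2309.13889, 2023.

[4] M. James. The generalised inverse. *The Mathematical Gazette*, 62:109–114, 1978.

[5] T.-T. Lu and S.-H. Shiou. Inverses of $2\times2$ block matrices. *Computers & Mathematics with Applications*, 43:119–129, 2002.

[6] S. P. Shary. Numerical computation of formal solutions to interval linear systems of equations. arXiv:1903.10272, 2019.

[7] M. Friedman, M. Ming, and A. Kandel. Fuzzy linear systems. *Fuzzy Sets and Systems*, 96:201–209, 1998.

[8] G. Alefeld and G. Mayer. On singular interval systems. In *Numerical Software with Result Verification*. Springer, 2004.

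[9] L. Eldén. A weighted pseudoinverse, generalized singular values, and constrained least squares problems. *BIT*, 22:487–502, 1982.

[10] S. Coogan and M. Arcak. Efficient finite abstraction of mixed monotone systems. In *Hybrid Systems: Computation and Control*, pages 58–67, 2015.
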